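\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\emb}{emb}

\begin{document}
\title{Semi-Random Graph Clustering Below the Spectral Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the semi-random generalized stochastic blockmodel, an $n$-node graph contains clusters of unknown sizes, each at least $K$, and possibly many unaffiliated nodes. Edge probabilities are at least $p$ inside clusters and at most $q$ elsewhere. An adversary may then add in-cluster edges and delete other edges. Chen, Sanghavi and Xu recover the clusters exactly by convex optimization, under a condition that forces $K=\Omega(\sqrt n)$. Later convex guarantees allow smaller clusters, but require $Kp=\Omega(\sqrt{nq})$.

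We give a polynomial-time algorithm that passes this barrier. For $K=n^\beta$ with $0<\beta<1$ and $q\le n^{-\Omega(1)}$, it recovers every cluster exactly when $Kp\ge(1+\epsilon)\max\{\log n,(nq)^\beta\}$. For $\beta<1/2$ this is an improvement by a power of $nq$. The constant in front of $\log n$ is optimal. When $nq$ is a power of $n$, the second term can be lowered further by a power of $\log n$.
\end{abstract}

\section{Introduction}

We study the exact recovery of planted clusters in an undirected graph on $n$ nodes. Each cluster has at least $K$ nodes. Two nodes of one cluster are adjacent with probability at least $p$, and any other pair with probability at most $q<p$. We want one efficient algorithm that copes with all of the following.
\begin{itemize}
\item \textbf{Small clusters:} $K$ may be far below $\sqrt n$.
\item \textbf{Sparsity:} a cluster may have barely enough edges to be connected.
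\item \textbf{Heterogeneity:} cluster sizes may differ by polynomial factors, and most nodes may lie in no cluster.
\item \textbf{Non-random edges:} after seeing the graph, an adversary may add edges inside clusters and delete edges elsewhere.
\end{itemize}

Chen, Sanghavi and Xu~\cite{csx} formulated this model. Their main theorem says that a convex program succeeds if
\begin{equation}\label{eq:csx}
\frac{p-q}{\sqrt{p(1-q)}}\gtrsim\max\left\{\frac{\sqrt n}{K},\frac{\log^2n}{\sqrt K}\right\},
\end{equation}
and they suggested that this might be order-wise optimal for polynomial time. Later refinements of the convex approach still need the in-cluster degree $Kp$ to exceed $\sqrt{nq}$, the order of the spectral norm of the noise. Subgraph counts are now known to do better in the purely random blockmodel when $K\ll\sqrt n$~\cite{cmsw,cgv1,cgv2}. Their analysis does not survive the adversary, who can change the counts by polynomial factors.

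\subsection{Our Contributions}

We show that the spectral barrier can be passed in the full semi-random model. Let $\beta=\log K/\log n$ be bounded away from $0$ and $1$, and let $q$ be polynomially small. Theorem~\ref{thm:main} gives exact recovery in polynomial time whenever
\begin{equation}\label{eq:simple}
Kp\ge(1+\epsilon)\max\{\log n,\ (nq)^{\beta}\}.
\end{equation}
If $nq=n^\alpha$ for a constant $\alpha\in(0,1)$, the second term can be replaced by any positive constant times $(nq)^\beta(\log n)^{-\alpha(1-\beta)}$.

Two ideas make the algorithm robust. First, we use a small subgraph only as evidence that \emph{at least one} of its edges lies in a cluster. The adversary cannot forge such evidence, and a balanced collection of these subgraphs removes most of the noise. Second, we prove an inequality for personalized PageRank that remains valid when in-cluster edges are added. It confines a dense part of a cluster to a set on which the noise is sparse.

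Section~\ref{sec:algo} gives the algorithm, Section~\ref{sec:model} the model and Section~\ref{sec:perf} the guarantees. The proofs occupy Sections~\ref{sec:pfmono} to~\ref{sec:pfconv}, and the cited tools are stated in the Appendix.

\subsection{Related Work}

\begin{table}[h]
\caption{Polynomial-time exact recovery for $K=n^\beta\lesssim\sqrt n$ and $nq=n^\alpha$, $0<\alpha<1$}
\label{tab:comp}
\centering
\begin{tabular}{llc}
\hline
Paper & Required order of $Kp$ & Monotone adversary\\
\hline
Chen, Sanghavi and Xu~\cite{csx} & $n/K$ & yes\\
Chen and Xu~\cite{cx}, equal sizes & $(nq)^{1/2}$ & yes, by monotonicity\\
Carpentier et al.~\cite{cgv1,cgv2}, rational $\alpha$ & $(nq)^\beta(\log n)^{1-\alpha}$ & not covered\\
Carpentier et al.~\cite{cgv1,cgv2}, any $\alpha$ & $(nq)^\beta n^{\epsilon}$ & not covered\\
This paper & $(nq)^\beta(\log n)^{-\alpha(1-\beta)}$ & yes\\
\hline
\end{tabular}
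\end{table}

\subsubsection{Convex methods for block models}
Semidefinite programs have long been used against monotone adversaries~\cite{fk}. They attain sharp thresholds for a bounded number of clusters~\cite{hwx,pw}. For many clusters of equal size, Chen and Xu~\cite{cx} weakened~\eqref{eq:csx} to
\[
K^2(p-q)^2\gtrsim p(1-q)K\log n+q(1-q)n.
\]
Unequal sizes are treated in~\cite{jhdf,pa}. These conditions retain the requirement $Kp\gtrsim\sqrt{nq}$, and we know of no earlier polynomial-time guarantee for this semi-random model that avoids it. The papers~\cite{acx,zc} recover large clusters in the presence of small ones.

\subsubsection{Log-density methods}
The quantity $(nq)^\beta$ is the log-density threshold of Bhaskara et al.~\cite{bccfv}. They detect a dense subgraph a factor $n^\epsilon$ above it, and derive an approximation algorithm for densest $k$-subgraph. For the random blockmodel with more than $\sqrt n$ clusters, Chin et al.~\cite{cmsw} obtained weak recovery near this threshold at constant degree. Carpentier, Giraud and Verzelen~\cite{cgv1,cgv2} obtained exact recovery at polynomial degree (Table~\ref{tab:comp}), together with a low-degree lower bound.

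\subsubsection{Borrowed techniques}
Small witness subgraphs come from~\cite{bccfv}, whose caterpillars also suggested the spacing of our chords. We use personalized PageRank for local clustering as in~\cite{acl}, recursive sparse cuts as in~\cite{kvv}, level-set rounding as in~\cite{cha}, and removal of clusters from large to small as in~\cite{acx}. Our random templates are built by a greedy high-girth process of the kind studied in~\cite{ls}.

\section{Algorithm}\label{sec:algo}

We identify a weighted graph $B$ with its matrix $(b_{ij})$. We write $e_B(X)$ for the edge weight inside $X$, and $e_B(X,X')$ for the weight between disjoint sets. The Laplacian $\Lap(B)$ has quadratic form $\sum_{i<j}b_{ij}(x_i-x_j)^2$. Logarithms are natural.

\textbf{Parameters:} Fix constants $\epsilon\in(0,1/2)$ and $M\ge1$. The input is the graph $A$ and the numbers $K$ and $q$. Set
\begin{equation}\label{eq:gamma}
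\ell=M\log n,\qquad
\gamma=\frac{\log(K/\ell)}{\log(n/\ell)}=\beta-\frac{(1-\beta)\log\ell}{\log(n/\ell)}.
\end{equation}
If $(nq)^\gamma<\log n$, increase $q$ until equality holds. Then put
\begin{equation}\label{eq:norm}
D=nq,\qquad p=(1+\epsilon)D^\gamma/K.
\end{equation}
Let $c_0$ and $c_1$ be the constants of Lemmas~\ref{lem:arv} and~\ref{lem:typical}. Put $\zeta=c_1/10$, $\delta=\epsilon^2/20$ and $\eta=\log^{-9}n$.

The algorithm runs through \emph{scales} $s$, which are upper bounds on the remaining cluster sizes. Write $d=sp$. The scale is \emph{sparse} if $d\le(\log n)^{20+4/\delta}$, and \emph{dense} otherwise. Define
\[
(m,\tau,s_0)=
\begin{cases}
\big(n\exp(-\sqrt{\log n}),\ \lceil6/\epsilon\rceil,\ \zeta s/3\big)&\text{at a sparse scale},\\
\big(sn^{5\delta},\ 6mq+6\log n,\ \eta s/2\big)&\text{at a dense scale},
\end{cases}
\]
and $\kappa=2c_0\tau\sqrt{\log n}$. Sets of at most $m$ nodes will carry at most $\tau$ noise edges per node. A \emph{seed} of $s_0$ nodes from one cluster will suffice to recover that cluster.

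\begin{algorithm}[h]
\caption{Clustering}\label{alg:main}
For $s=n,n-1,\dots,K$, repeat the following until no seed is returned.
\begin{enumerate}
\item Look for a seed $X$, using Algorithm~\ref{alg:dense} at a dense scale and Algorithm~\ref{alg:sparse} at a sparse scale.
\item While some node outside $X$ has more than $\tau$ neighbors in $X$, add it to $X$.
\item Output $X$ as a cluster and delete its nodes from $A$.
\end{enumerate}
Declare the remaining nodes unaffiliated.
\end{algorithm}

The seed procedures use three ingredients.

\textbf{Splitting:} The routine $\textsc{Split}$ applies the sparse cut algorithm of Lemma~\ref{lem:arv} to a graph. If the cut has at most $\kappa$ edges per node of its smaller side, the routine recurses on both sides. Otherwise it outputs the node set as a \emph{piece}. A single node is also a piece.

\textbf{Local sets:} Given a weighted graph $B$, positive node weights $\omega$ and a node $u$, define
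\[
f^u=(\operatorname{diag}(\omega)+\Lap(B))^{-1}\one_u,\qquad
T_u=\{i:\omega_if^u_i\ge1/m\}.
\]
The Neumann series shows that $f^u\ge0$, with strict inequality on the component of $u$. Also $\sum_i\omega_if_i^u=1$, so $|T_u|\le m$.

\textbf{Chains:} A chain is a path with regularly spaced chords. Put
\[
\Delta=\lceil5+6/\epsilon\rceil,\quad c_*=(72\Delta)^{14\Delta},\quad
w=\lceil(2c_*)^{1/\epsilon}\ell\rceil,\quad N=\lceil\log^3n\rceil,\quad E=\log^4n.
\]
Define the chord rate $\theta$ by
\begin{equation}\label{eq:theta}
D(2wq)^\theta=1.
\end{equation}
Let $k_0$ be a large constant, chosen in Section~\ref{sec:pfchain}, and set
\[
\pi(k)=\lceil k/\theta\rceil,\quad \pi'(k)=\lceil(k-\tfrac12)/\theta\rceil,\quad
w_k=\min\{\lfloor k/2\rfloor,w\},\quad I_k=\{k-w_k,\dots,k-1\}.
\]
An \emph{$i$-chain} in a graph consists of distinct nodes $x_1,\dots,x_i$ and an index $j_k\in I_k$ for each integer $k_0<k\le\theta i$. The pairs $x_hx_{h+1}$ ($h<i$) and the \emph{chords} $x_{\pi(k)}x_{\pi'(j_k)}$ must be distinct edges of the graph.

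The routine $\textsc{Search}$ lists all $i$-chains for $i=1,2,\dots$ by extending the previous list. It fails if a list is empty. As soon as $i=N$ or the list has more than $n^{k_0+9}$ members, it stops and returns a uniformly random member.

\begin{algorithm}[h]
\caption{Seed at a dense scale}\label{alg:dense}
Put $t=\lfloor\eta d/2\rfloor$. Start with every node in its own \emph{class}, and repeat the following round.
\begin{enumerate}
\item Let $R$ be $A$ without the edges inside classes. Set $B=0$.
\item Do the following $n^2$ times. At each node, mark the $t$ incident edges of $R$ with largest $B$-weight (all of them if there are fewer). Run $\textsc{Search}$ on the unmarked edges of $R$, and return no seed if it fails. Add $1$ to the $B$-weight of each edge of the chain found, and clear the marks.
\item Put $\omega_i=t+\deg_B(i)$. For every $u$ with $T_u\ne\emptyset$, find $S\subseteq T_u$ maximizing $e_R(S)/|S|$ and run $\textsc{Split}$ on $R[S]$. Merge classes that meet a common piece.
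\item If a class has at least $s_0$ nodes, return it. Otherwise, if nothing was merged, return no seed.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[h]
\caption{Seed at a sparse scale}\label{alg:sparse}
Take $B=A$ and $\omega\equiv1$. For every node $u$ do the following.
\begin{enumerate}
\item Over symmetric matrices $Y$ indexed by $T_u$, solve to additive error $1/n$ the convex program
\begin{equation}\label{eq:sdp}
\begin{aligned}
\max\quad&\lambda_{\min}\big(\Lap(A[T_u]\circ Y)-\zeta p\,\Lap(Y)\big)\\
\text{s.t.}\quad&\operatorname{tr}Y=1,\qquad 0\le y_{ij}\le y_{ii},\qquad \textstyle\sum_jy_{ij}\ge\zeta s\,y_{ii}.
\end{aligned}
\end{equation}
Here $\circ$ is the entrywise product. Skip $u$ if the constraints are infeasible.
\item For every $i$ with $y_{ii}>0$, run $\textsc{Split}$ on $A[S_i]$, where $S_i=\{j\in T_u:y_{ij}\ge\zeta y_{ii}/4\}$.
\end{enumerate}
Return a piece with at least $s_0$ nodes if one was found.
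\end{algorithm}

\subsection{Remarks about the Algorithm}
No list in $\textsc{Search}$ has more than $n^{k_0+10}w^{\theta+1}$ members, and $\theta$ is bounded under our assumptions. A densest subgraph can be found by linear programming~\cite{cha}. There are at most $2n$ seed calls, and Algorithm~\ref{alg:dense} has at most $n$ rounds. The running time is therefore polynomial. Its exponent depends on $\epsilon$ and $M$ and is very large, so the result is a theoretical one. The number of clusters and their sizes need not be known.

\section{The Generalized Stochastic Blockmodel}\label{sec:model}

The following definitions are those of~\cite{csx} for $p>q$.

\begin{defn}[GSBM]
Among $n$ nodes there are $r\ge1$ disjoint \emph{clusters}, each of size at least $K$. The other nodes are \emph{unaffiliated}. Edges appear independently, with probability at least $p$ for a pair inside a cluster and at most $q$ for every other pair.
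\end{defn}

An edge that is not inside a cluster is a \emph{noise edge}.

\begin{defn}[Semi-random GSBM]
An adversary sees the clusters and a graph drawn from the GSBM. It adds any in-cluster edges and deletes any noise edges. The result is the input $A$.
\end{defn}

The algorithm's random bits are independent of $A$. Special cases include planted partition (equal sizes, no unaffiliated nodes) and planted dense subgraph ($r=1$).

\section{Main Results: Performance Guarantees}\label{sec:perf}

\subsection{A Monotone Lemma}
We use the model only through the following standard coupling.

\begin{lem}\label{lem:mono}
There are graphs $G\sim G(n,q)$ and, on each cluster $C$, $H_C\sim G(|C|,p)$ with the following property. Whatever the adversary does, $H_C\subseteq A$ for all $C$, and every noise edge of $A$ lies in $G$. The same holds if $p$ is decreased or $q$ is increased.
\end{lem}

\subsection{Main Theorem}

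\begin{thm}\label{thm:main}
Fix $\epsilon\in(0,1/2)$ and $M\ge1$. Let $A$ come from the semi-random GSBM with $n^\epsilon\le K\le n^{1-\epsilon}$ and $q\le n^{-\epsilon}$. Suppose that
\begin{equation}\label{eq:main}
Kp\ge(1+\epsilon)\max\{\log n,\ (nq)^\gamma\},\qquad
\gamma=\frac{\log\big(K/(M\log n)\big)}{\log\big(n/(M\log n)\big)}.
\end{equation}
Then Algorithm~\ref{alg:main} runs in polynomial time and, with probability $1-o(1)$, outputs exactly the true clusters. The polynomial and the $o(1)$ term depend only on $\epsilon$ and $M$.
\end{thm}

Since $\gamma<\beta$, condition~\eqref{eq:simple} implies~\eqref{eq:main}. The usual obstruction of isolated nodes shows that the first term of~\eqref{eq:main} has the right constant.

\begin{thm}\label{thm:conv}
Suppose $n^\epsilon\le K\le n^{1-\epsilon}$ and $Kp\le(1-\epsilon)\log n$. For every algorithm there is an instance of the semi-random GSBM on which it succeeds with probability $o(1)$.
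\end{thm}

We add three remarks on tightness and scope.
\begin{itemize}
\item If $nq\le(\log n)^{1/\beta}$, the two theorems place the threshold at $Kp=\log n$, with or without a bound on running time.
\item For $K\le n^{1/2-\epsilon}$ and $nq\to\infty$, polynomials of degree $O(\log n)$ fail in the purely random model when $p-q\le q^\beta/\polylog n$~\cite{cgv1}. Since $Kq^\beta=(nq)^\beta$, this is evidence, though not proof, that the second term is optimal up to logarithmic factors.
\item Theorem~\ref{thm:main} does not replace the convex guarantees everywhere. They remain stronger when $\beta>1/2$ and $nq$ is large. They also cover constant $q$, where clusters much smaller than $\sqrt n$ run into the planted clique problem.
\end{itemize}

\subsection{Consequences and Comparison with Literature}

\subsubsection{Polynomial degrees}
If $nq=n^\alpha$, then~\eqref{eq:gamma} gives $(nq)^\gamma\le(nq)^\beta(M\log n)^{-\alpha(1-\beta)}$. Taking $M$ large yields the following.

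\begin{cor}
Fix $\alpha,\beta\in(0,1)$ and $c>0$. If $K=n^\beta$, $nq=n^\alpha$ and
\[
p\ge c\,q^\beta(\log n)^{-\alpha(1-\beta)},
\]
then the clusters of the semi-random GSBM can be recovered exactly in polynomial time, with probability $1-o(1)$.
\end{cor}

For $\beta<1/2$ this improves on $Kp\gtrsim\sqrt{nq}$ by more than a factor $n^{\alpha(1/2-\beta)}$. For example, let $K=n^{1/4}$ and $q=n^{-1/3}$. The conditions of~\cite{csx,cx} fail even at $p=1$, whereas $p=n^{-1/12}/\sqrt{\log n}$ suffices here. The condition is also weaker than the one that~\cite{cgv1,cgv2} require without an adversary.

\subsubsection{The $p<q$ case and partial observations}
The reductions of~\cite{csx} still apply. For $p<q$, take the complement graph and replace $(p,q)$ by $(1-p,1-q)$ in all hypotheses. If each pair is observed independently with probability $\rho$, treat unobserved pairs as non-edges and replace $(p,q)$ by $(\rho p,\rho q)$.

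\section{Proof of Lemma~\ref{lem:mono}}\label{sec:pfmono}

Attach independent uniform variables $U_{ij}\in[0,1]$ to all pairs. Generate the GSBM by including $ij$ when $U_{ij}$ is below its edge probability. Let $G$ consist of all pairs with $U_{ij}<q$, and let $H_C$ consist of the pairs in $C$ with $U_{ij}<p$. Both inclusions hold, and the adversary preserves them. Decreasing $p$ or increasing $q$ in these definitions also preserves them.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}

Throughout, $n$ is large in terms of $\epsilon$ and $M$. The proof has three steps, after which we prove the statements they use.

\subsection{Step 1: Properties of the Random Graphs}

By Lemma~\ref{lem:mono}, we may give $p$ and $q$ the values used in~\eqref{eq:norm}. We have $\epsilon/2\le\gamma\le1-\epsilon$ and $D^\gamma\ge\log n$. The bound $q\le n^{-\epsilon}$ still holds, and $D/\log n\to\infty$. Moreover $p=(1+\epsilon)q^\beta D^{\gamma-\beta}$ and $1\le D^{\beta-\gamma}\le\polylog n$. Together with~\eqref{eq:theta}, this gives
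\begin{equation}\label{eq:ranges}
p\le2n^{-\epsilon^2},\qquad q/p\le n^{-\epsilon^2/2},\qquad 1/\log n\le\theta\le2/\epsilon.
\end{equation}
In particular, a chain on at most $N$ nodes has at most $E$ edges. At a sparse scale, $D^\gamma\le d$ and $s/K\le d$, so
\begin{equation}\label{eq:sparse}
D\le\polylog n,\qquad s\le K\polylog n,\qquad D^\beta=(1+o(1))D^\gamma\le\frac{(1+o(1))d}{1+\epsilon}.
\end{equation}

\begin{lem}\label{lem:typical}
Put $\xi=\epsilon^2/300$. There are constants $c_1\in(0,1)$ and $c_2,c_3\ge1$, depending only on $\epsilon$, such that the following hold with probability $1-o(1)$.
\begin{itemize}
\item[(G1)] At every scale, $e_G(X)\le\tau|X|$ whenever $|X|\le m$. Every node has at most $\tau$ neighbors in $G$ in each cluster of size at most $s$.
\item[(G2)] $G$ has maximum degree at most $(1+o(1))D$.
\item[(G3)] $G$ has at most $n^{k_0+3}$ $i$-chains for each $i\le N$, and no $N$-chain.
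\end{itemize}
For every cluster $C$, writing $H=H_C$, $s=|C|$ and $d=sp$:
\begin{itemize}
\item[(H1)] $e_H(X,C\setminus X)\ge c_1p|X||C\setminus X|$ for all $X\subseteq C$.
\item[(H2)] $\|H-p\one\one^\top\|\le c_2\sqrt d$.
\item[(H3)] All degrees of $H$ are at most $8d$, and at most $sn^{-\xi}$ of them are below $(1-\epsilon/8)d$.
\item[(H4)] If $s$ is sparse and $e_H(X)\ge(1+\epsilon/8)|X|$, then $|X|\le c_3$ or $|X|\ge s/\log^{c_3}n$.
\end{itemize}
\end{lem}

The noise has no $N$-chain. In a cluster, by contrast, such chains are hard to destroy.

\begin{prop}\label{prop:chain}
For a suitable constant $k_0$, the following holds with probability $1-o(1)$. For every cluster $C$ whose size $s$ is a dense scale, $H_C$ still contains an $N$-chain after the deletion of any $\eta sd$ or fewer edges.
\end{prop}

We condition on all these properties. A chain of $A$ without an in-cluster edge is a chain of $G$. By (G3), each call to $\textsc{Search}$ returns such a chain with conditional probability at most $n^{-6}$. There are at most $2n^4$ calls. We may therefore assume that \emph{every returned chain contains an in-cluster edge}. We also assume that every call to the sparse cut algorithm meets its guarantee.

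\subsection{Step 2: Every Seed Yields a Cluster}

Suppose that only whole clusters have been deleted, and that all remaining clusters have size at most $s$. We call this \emph{the invariant at scale $s$}.

\begin{lem}\label{lem:pure}
Assume the invariant, and run $\textsc{Split}$ on a subgraph of $A$ with at most $m$ nodes. Every piece $P$ with $|P|\ge2$ lies in one cluster.
\end{lem}

\begin{proof}
The routine did not cut $P$. Hence every cut of $P$ has more than $\kappa/(c_0\sqrt{\log n})=2\tau$ edges per node of its smaller side. Divide $P$ into its intersections with clusters and its unaffiliated singletons. Edges between these parts belong to $G$.

If no part has more than $|P|/2$ nodes, summing over the parts gives $e_G(P)>\tau|P|$, contrary to (G1). So some part $P_1$ has more than $|P|/2\ge1$ nodes, and it lies in a cluster. By (G1), at most $\tau|P\setminus P_1|$ edges join $P_1$ to $P\setminus P_1$. Thus $P=P_1$.
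\end{proof}

It follows that every non-singleton class, and every seed $X$, lies in one cluster $C$. By (G1), the growth step of Algorithm~\ref{alg:main} adds no node outside $C$.

We claim that $c_1ps_0>\tau$. At a sparse scale, the left side is $\Omega(d)$ and $\tau$ is constant. At a dense scale, the left side is $c_1\eta d/2$, while~\eqref{eq:ranges} gives
\begin{equation}\label{eq:tau}
\tau\le6dn^{-\epsilon^2/4}+6\log n=O\big(d(\log n)^{-19-4/\delta}\big).
\end{equation}
So, by (H1), as long as $X\ne C$ some node of $C\setminus X$ has more than $\tau$ neighbors in $X$. The growth step ends with $X=C$, and the invariant is preserved.

\subsection{Step 3: Finding a Seed}

\begin{prop}\label{prop:dense}
Assume the invariant at a dense scale $s$. If a cluster of size $s$ remains, Algorithm~\ref{alg:dense} returns a seed.
\end{prop}

\begin{prop}\label{prop:sparse}
Assume the invariant at a sparse scale $s$. If a cluster of size $s$ remains, Algorithm~\ref{alg:sparse} returns a seed.
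\end{prop}

The seed may lie in a smaller cluster, which is then correctly removed. When no seed is returned, no cluster of size $s$ remains, so the invariant holds at scale $s-1$. It holds trivially at scale $n$. Theorem~\ref{thm:main} follows by induction.

\subsection{Proof of Lemma~\ref{lem:typical}}

We use the binomial bounds of Lemma~\ref{lem:chernoff}.

(G1) At a dense scale, a fixed set of $k\le m$ nodes violates the first claim with probability at most $2^{-\tau k}\le n^{-4k}$. A fixed node and cluster violate the second with probability at most $n^{-4}$. Take a union bound over these objects and over the scales.

The sparse scales share the same $m$ and $\tau$. By~\eqref{eq:sparse}, the probability that some set of $k\le m$ nodes spans at least $2k$ edges is at most
\[
\sum_{1\le k\le m}\binom nk(ekq/4)^{2k}\le\sum_{k\ge1}(2D^2m/n)^k=o(1).
\]
Also $sq\le n^{-\epsilon/2}$, so the second claim fails with probability at most $n^{2-\epsilon\tau/2}\le1/n$.

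(G2) This follows from $D/\log n\to\infty$.

(G3) An $i$-chain has at least $\theta i-k_0-1$ chords, each with at most $w$ choices of index. Since $1/n\le wq\le1$, the expected number of $i$-chains is at most
\[
n^iq^{i-1}(wq)^{\theta i-k_0-1}\le n^{k_0+2}\big(D(wq)^\theta\big)^i=n^{k_0+2}2^{-\theta i}.
\]
Apply Markov's inequality, noting that $\theta N\ge\log^2n$.

(H1) Choose $c_1$ so that a binomial variable of mean $\mu$ is below $c_1\mu$ with probability at most $\exp(-(1-\epsilon/4)\mu)$. We may assume $k=|X|\le s/2$. Recall that $d\ge(1+\epsilon)\log n$. If $k\le\epsilon s/8$, the failure probability is at most $n^{-(1+\epsilon/4)k}$, and there are at most $n^k$ such sets over all clusters. For larger $k$ it is $\exp(-\Omega(s\log n))$, and each cluster has at most $2^s$ subsets.

(H2) Apply Lemma~\ref{lem:spectral} with failure probability $s^{-2/\epsilon}\le n^{-2}$.

(H3) A given degree exceeds $8d$ with probability at most $2^{-8d}\le n^{-5}$. If the second claim fails, some set $X$ of size $k=\lceil sn^{-\xi}\rceil$ has $e_H(X,C\setminus X)\le(1-\epsilon/8)dk$. This count has mean $(1-o(1))dk$. The probability that such a set exists is thus at most $(en^\xi)^kn^{-\epsilon^2k/200}\le n^{-2}$.

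(H4) For large $c_3$ and $k\le s/\log^{c_3}n$, the expected number of such sets of size $k$ is at most
\[
(es/k)^k(2kd/s)^{(1+\epsilon/8)k}\le\big(11d^2(k/s)^{\epsilon/8}\big)^k\le(k/s)^{\epsilon k/16}.
\]
This is at most $n^{-\epsilon^2k/32}$ for $k\le\sqrt s$, and at most $2^{-k}$ for larger $k$. For large $c_3$, the sum over $k>c_3$ is at most $n^{-2}$.

A union bound over the clusters completes the proof.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:chain}}\label{sec:pfchain}

Put $p'=p/(1+\epsilon)=D^\gamma/K$. By~\eqref{eq:theta}, $D^{1+\theta}=(n/2w)^\theta$. By~\eqref{eq:gamma}, $(n/\ell)^\gamma=K/\ell$. Hence
\begin{equation}\label{eq:gain}
sp'(wp')^\theta\ge D^{\gamma(1+\theta)}(w/K)^\theta
=\big(2^{-\gamma}(w/\ell)^{1-\gamma}\big)^\theta\ge c_*^\theta.
\end{equation}
Since $w=O(\log n)$ and $p'\le2n^{-\epsilon^2}$, we can fix a constant $\nu\ge1$ with
\begin{equation}\label{eq:nu}
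\exp(w)N^3(wp')^\nu\le n^{-3}.
\end{equation}
Let $g=\lceil\nu/\theta\rceil+2$. We will apply Janson's inequality to a random chain of girth greater than $g$.

\textbf{(1) A random template.}
Start with the path on the positions $1,\dots,N$. For $k=k_0+1,\dots,\lfloor\theta N\rfloor$ in turn, call $j\in I_k$ \emph{available} if
\begin{itemize}
\item it has been chosen at most once so far, and
\item $\pi'(j)$ is at distance at least $g$ from $\pi(k)$ in the current graph.
\end{itemize}
Choose $j_k$ uniformly among the available indices and add its chord. We call the outcome a \emph{template}. Each position has at most $\theta+1$ preimages under $\pi$, and likewise under $\pi'$. So all degrees are at most $2+3(\theta+1)\le\Delta$. The graph is simple and has girth greater than $g$.

Call a position a \emph{joint} if it is a value of $\pi$ or $\pi'$. When $\theta<1/8$, the two kinds of joints alternate along the path. The subpath between consecutive joints, called a \emph{link}, then has at least $1/(2\theta)-2\ge1/(4\theta)$ inner positions. In that case each $\pi$-joint meets at most one chord.

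We check that many indices are available. The number of $j$ excluded by distance is at most a constant $c(\epsilon,\nu)$. For $\theta\ge1/8$, this holds because $g$ and the degrees are bounded. For $\theta<1/8$, a path of length below $g$ between joints contains at most $4\nu+2$ links and no three consecutive chords. It therefore visits a bounded number of joints, with at most $\Delta$ choices at each.

Choose $k_0\ge2$ with $\lfloor k_0/2\rfloor\ge6c(\epsilon,\nu)$. Fewer than $w_k$ earlier chords can have chosen an index in $I_k$, so at most $w_k/2$ of these indices were chosen twice. At least $w_k/3$ indices are therefore available. Thus, conditionally on the past,
\begin{equation}\label{eq:spread}
\Pr[j_k=j]\le3/w_k.
\end{equation}

\textbf{(2) Subgraphs of minimum degree two.}
Let $J$ be a nonempty subgraph of a template, with minimum degree at least two. Say it has $v$ nodes, $c$ components and $v-c+x$ edges, so that $x\ge c$. We claim that
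\begin{equation}\label{eq:excess}
x-c\le\theta v-\nu c,\qquad\text{and $J$ has at most $12\theta v$ joints.}
\end{equation}

For the first claim it suffices to treat $c=1$. Then $J$ contains a cycle, so $v>g$. Its first $g$ positions span at most $g-1$ edges. Charge every other edge to its later endpoint, and divide the remaining positions of $J$ into maximal intervals. An interval of $h$ positions is charged for at most $\theta h+1$ chords and $h-1$ path edges. The first interval may be charged for one more path edge. So $J$ has at most $g+(1+\theta)(v-g)\le v+\theta v-\nu$ edges, as claimed.

The second claim is trivial for $\theta\ge1/8$. For $\theta<1/8$, the graph $J$ is a union of chords and at most $4\theta v$ whole links. Each $\pi$-joint of $J$ is an end of one of these links. Each $\pi'$-joint of $J$ is an end of one of these links, or is joined by a chord to a $\pi$-joint of $J$. This gives at most three joints per link.

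In particular $c\le x\le\theta v$. Moreover, a fixed template has at most
\begin{equation}\label{eq:count}
N^c\,2^{12\Delta\theta v}
\end{equation}
such subgraphs with given $v$ and $c$. To see this, choose a joint in each component and explore from it, recording at each joint which incident edges belong to $J$. At any other position, both incident edges belong to $J$.

\textbf{(3) Embeddings.}
Let $\emb(J)$ be the expected number of injective homomorphisms from $J$ into a fresh random template. For $J$ as in part (2), we show that
\begin{equation}\label{eq:emb}
\emb(J)\le N^c(36\Delta)^{13\Delta\theta v}(9\Delta^2)^x\exp(w)\,w^{-x}.
\end{equation}

For positions $i,i'$, let $Q(i,i')$ be the sum of $3/w_k$ over all $k>k_0$ and $j\in I_k$ with $\{\pi(k),\pi'(j)\}=\{i,i'\}$. For fixed $k$, these terms sum to at most $3$. For fixed $j$, at most $\min\{j,w\}$ values of $k$ occur, each with $w_k\ge\min\{j,w\}/2$, so the terms sum to at most $6$. Hence
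\[
\sum_{i'}Q(i,i')\le9\Delta.
\]

Fix an injective map $\varphi$ from the nodes of $J$ to the positions, and suppose it is an embedding with positive probability. Call an edge \emph{short} if its ends go to consecutive positions, and \emph{long} otherwise. The short edges form a forest. Extend it to a spanning forest of $J$ by a fixed rule. This leaves $x$ long edges, which we call \emph{extra}.

The long edges must be mapped to chords with distinct indices $k$. Each extra edge has at most $\Delta^2$ possible pairs $(k,j)$. Since $w_k\ge\min\{k,w\}/3$, any $x$ distinct indices satisfy
\[
\prod\frac3{w_k}\le9^x\prod_{k=1}^x\frac1{\min\{k,w\}}\le9^xw^{-x}\frac{w^w}{w!}\le9^xw^{-x}\exp(w).
\]
By~\eqref{eq:spread}, the probability that $\varphi$ is an embedding is at most $(9\Delta^2)^x\exp(w)w^{-x}$ times the product of $Q$ over the images of the long forest edges.

To sum this product over $\varphi$, fix a root in each component and choose the positions of the roots, in at most $N^c$ ways. Then explore the forest. At each node, label every incident edge as left, right, long forest or extra, and choose the positions of its children along long forest edges. These choices have total weight at most $4^\Delta(9\Delta)^\Delta$. There is no choice at a non-root node placed at a non-joint: it has two short edges, one of which leads to its parent. By~\eqref{eq:excess}, applied to the image of $J$, choices occur at no more than $12\theta v+c\le13\theta v$ nodes. This proves~\eqref{eq:emb}.

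\textbf{(4) Janson's inequality.}
For a subgraph $J$ of a template without isolated nodes, put
\[
\mu(J)=\emb(J)\,s^{-v(J)}(p')^{-e(J)},
\]
where $v(J)$ and $e(J)$ count its nodes and edges. Fix a template $F$. Consider its subgraphs of minimum degree at least two with given $v$ and $c$. By~\eqref{eq:excess}--\eqref{eq:emb}, the bound $wp'<1$ and the definition of $c_*$, their total $\mu$ is at most
\[
\exp(w)\big(N^2(wp')^\nu\big)^c\left(\frac{c_*^\theta}{sp'(wp')^\theta}\right)^v.
\]
By~\eqref{eq:gain} and~\eqref{eq:nu}, the sum over $v\le N$ and $c\ge1$ is at most $n^{-2}$.

Every other subgraph is built from its $2$-core, which may be empty, by adding pendant edges and isolated edges. A pendant edge multiplies $\mu$ by at most $\Delta/(sp')$, and an isolated edge by at most $2E/(s^2p')$. At a dense scale, both factors are at most $1/E$. Since $F$ has at most $E$ edges and $(1+1/E)^E\le3$,
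\[
\sum_{\emptyset\ne J\subseteq F}\mu(J)\le3n^{-2}+\frac{6E^2}{s^2p'}\le\frac{10E^2}{s^2p'}.
\]

Place a random template in $C$ by a uniformly random injection, and let $\mathbf F$ be the resulting edge set. A fixed copy of $J$ lies in $\mathbf F$ with probability at most $2\emb(J)s^{-v(J)}$, because $N^2=o(s)$. The quantity $\Theta$ of Lemma~\ref{lem:janson} is therefore at most $20E^2/(s^2p')$. Hence $G(s,p')$ has no $N$-chain with probability at most $\exp(-sd/(60E^2))$.

\textbf{(5) Deleting edges.}
Deleting each edge of $H_C$ independently with probability $\epsilon/(1+\epsilon)$ produces $G(s,p')$. If some set of at most $\eta sd$ edges meets all $N$-chains of $H_C$, that set is entirely deleted with probability at least $(1+1/\epsilon)^{-\eta sd}$. So such a set exists with probability at most
\[
(1+1/\epsilon)^{\eta sd}\exp\big(-sd/(60\log^8n)\big)\le n^{-2}.
\]
A union bound over the clusters finishes the proof.\hfill$\square$

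\subsection{A PageRank Inequality}

Both seed procedures rely on the next lemma. It places no upper bound on the weights of $B$ inside $W$, which is why it tolerates added edges. We write $\omega(X)=\sum_{i\in X}\omega_i$.

We will repeatedly use the following identities. For $z\ge0$ and $X_\lambda=\{i:z_i>\lambda\}$,
\begin{equation}\label{eq:level}
\sum_{i<j}h_{ij}\min\{z_i,z_j\}=\int_0^\infty e_H(X_\lambda)\,d\lambda,\qquad
\sum_i\omega_iz_i=\int_0^\infty\omega(X_\lambda)\,d\lambda.
\end{equation}

\begin{lem}\label{lem:pr}
Let $B$ be a weighted graph with positive node weights $\omega$. Let $H$ be a connected weighted graph on a node set $W$, with $0\le h_{ij}\le b_{ij}$ and
\[
\omega_i+\deg_H(i)+e_B(\{i\},W^c)\le\Lambda\omega_i\qquad(i\in W).
\]
Fix $u\in W$ and $a\in(0,1)$. Put $f=f^u$, $z_i=f_i^a$ and $Z=\sum_{i\in W}\omega_iz_i$.
\begin{itemize}
\item[(a)] We have $\sum_{i\in W}\omega_if_i\ge1/\Lambda$.
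\item[(b)] Suppose that $W_0\subseteq W$ and $\sigma>\Lambda\chi$ satisfy
\[
\sum_{i\in W}\deg_H(i)z_i\ge(\sigma+\Lambda^a\sigma^{1-a})Z,\qquad \sum_{i\in W_0}\omega_iz_i\le\chi Z.
\]
Then some nonempty $X\subseteq W\setminus W_0$ has $e_H(X)\ge(\sigma-\Lambda\chi)\,\omega(X)$.
\end{itemize}
\end{lem}

\begin{proof}
Write $o_i=e_B(\{i\},W^c)$. Since $f\ge0$, its defining equation gives
\begin{equation}\label{eq:super}
(\omega_i+o_i)f_i+\sum_{j\in W}b_{ij}(f_i-f_j)\ge\one\{i=u\}\qquad(i\in W).
\end{equation}
Summing over $W$ proves (a).

For (b), note that $f>0$ on $W$. Multiply~\eqref{eq:super} by $f_i^{a-1}$ and sum. With all indices ranging over $W$, we get
\[
\sum_{i<j}b_{ij}(f_i-f_j)(f_j^{a-1}-f_i^{a-1})\le\sum_i(\omega_i+o_i)z_i.
\]
Each term on the left is nonnegative, so we may replace $b_{ij}$ by $h_{ij}$. Let $z^+_{ij}$ and $z^-_{ij}$ be the larger and the smaller of $z_i,z_j$. Expanding the product shows that
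\[
(f_i-f_j)(f_j^{a-1}-f_i^{a-1})\ge(z^+_{ij})^{1/a}(z^-_{ij})^{1-1/a}-z_i-z_j.
\]
Therefore $\sum_{i<j}h_{ij}(z^+_{ij})^{1/a}(z^-_{ij})^{1-1/a}\le\Lambda Z$.

Define $\sigma'$ by $\sum_{i<j}h_{ij}z^-_{ij}=\sigma'Z$. H\"older's inequality gives $\sum_{i<j}h_{ij}z^+_{ij}\le(\Lambda Z)^a(\sigma'Z)^{1-a}$. Thus
\[
\sum_i\deg_H(i)z_i=\sum_{i<j}h_{ij}(z^-_{ij}+z^+_{ij})\le\big(\sigma'+\Lambda^a(\sigma')^{1-a}\big)Z,
\]
and the hypothesis forces $\sigma'\ge\sigma$. The edges meeting $W_0$ contribute at most $\sum_{i\in W_0}\deg_H(i)z_i\le\Lambda\chi Z$ to $\sigma'Z$. Applying~\eqref{eq:level} on $W\setminus W_0$ gives the set $X$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dense}}

Let $C$ be a remaining cluster of size $s$. Consider a round that starts with all classes smaller than $s_0$. It suffices to show that $\textsc{Search}$ never fails in this round and that two classes are merged.

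\textbf{(1) The searches succeed.}
By (H2), the number of edges of $H_C$ inside classes is at most $\frac12s(ps_0+c_2\sqrt d)\le\eta sd/2$. At most $ts\le\eta sd/2$ edges inside $C$ are marked at any time. By Proposition~\ref{prop:chain}, the input of $\textsc{Search}$ contains an $N$-chain. Prefixes of chains are chains, so no list is empty.

\textbf{(2) The weights are balanced.}
Just before the weight of an edge $ij$ was last increased, that edge was unmarked. So $t$ other edges at $i$ had weight at least $b_{ij}-1$, and likewise at $j$. Hence
\begin{equation}\label{eq:balance}
t\,b_{ij}\le\min\{\omega_i,\omega_j\}.
\end{equation}
Each of the $n^2$ chains contains an in-cluster edge, so the in-cluster weight of $B$ is at least $n^2$. On the other hand, $\sum_i\omega_i\le nt+2En^2\le3En^2$.

Keep only the in-cluster edges of $B$, and repeatedly delete a node whose current weighted degree is below $\omega_i/(3E)$. If all nodes were deleted, the in-cluster weight would be below $n^2$. So some connected component $W$ survives. It lies in one cluster, so $|W|\le s$. The graph $H=B[W]$ satisfies $\deg_H(i)\ge\omega_i/(3E)$.

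\textbf{(3) A local set contains a dense subgraph.}
Apply Lemma~\ref{lem:pr} with any $u\in W$ and
\[
\Lambda=2,\quad a=1-\delta,\quad\sigma=(12E)^{-1/\delta},\quad\chi=\sigma/4,\quad
W_0=\{i\in W:\omega_iz_i<\sigma Z/(4s)\}.
\]
Its hypothesis holds because $\sigma+2\sigma^\delta\le1/(3E)$. We obtain a nonempty $X\subseteq W\setminus W_0$ with $e_B(X)\ge\sigma\omega(X)/2$.

We have $\omega_iz_i=\omega_i^\delta(\omega_if_i)^{1-\delta}$, where $1\le\omega_i\le n^3$ and $\omega_if_i\le1$. So $Z\ge1/2$ by part (a) of the lemma. Each $i\in X$ then satisfies
\[
\frac1{\omega_if_i}\le\left(\frac{8sn^{3\delta}}{\sigma}\right)^{1/(1-\delta)}\le s\,n^{4\delta/(1-\delta)+o(1)}\le m.
\]
Thus $X\subseteq T_u$. By~\eqref{eq:balance}, the sum of $\min\{\omega_i,\omega_j\}$ over the edges of $R[X]$ is at least $\sigma t\,\omega(X)/2$. Apply~\eqref{eq:level} to the level sets of $\omega$ in $X$, with unit node weights. Some nonempty subset of $X$ spans at least $\sigma t/2$ edges of $R$ per node. So the set $S$ chosen for this $u$ has $e_R(S)\ge\sigma t|S|/2$.

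\textbf{(4) A merge occurs.}
Charge each cut made by $\textsc{Split}$ to its smaller side. A node is charged at most $\log_2n$ times, so at most $\kappa|S|\log_2n$ edges are cut. By~\eqref{eq:tau},
\[
\kappa\log_2n=O\big(d(\log n)^{-17-4/\delta}\big),\qquad\text{whereas}\qquad
\sigma t=\Omega\big(d(\log n)^{-9-4/\delta}\big).
\]
Some piece therefore contains an edge of $R$. Its ends lie in different classes, and these are merged.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:sparse}}

Let $C$ be a remaining cluster of size $s$. We use Lemma~\ref{lem:pr} with $B=A$, $\omega\equiv1$, $W=C$ and $H=H_C$. By (H1), $H$ is connected and has minimum degree at least $c_1d/2$. By (G2) and (H3), we may take $\Lambda=(1+o(1))D+8d$. Then $\log n\le\Lambda\le\polylog n$.

For $u\in C$, write $Z_u(a)=\sum_{i\in C}(f_i^u)^a$. Since $f^u\le1$, this is nonincreasing in $a$, and it is at least $1/\Lambda$ by Lemma~\ref{lem:pr}(a). For given $u$ and $a$, call $i\in C$ \emph{light} if $(f_i^u)^a<Z_u(a)/(s\Lambda^2)$. The light nodes carry at most a fraction $\Lambda^{-2}$ of $Z_u(a)$.

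\textbf{(1) PageRank reaches many nodes of $C$.}
Put $\phi=n^{-1}\exp(2\sqrt{\log n})$. We claim that for some $u\in C$,
\begin{equation}\label{eq:many}
|\{i\in C:f_i^u\ge\phi\}|\ge s/\log^{c_3}n.
\end{equation}

Call a nonempty $X\subseteq C$ \emph{crowded} if $e_H(X)\ge(1+\epsilon/8)|X|$. Let $X_0$ be a largest crowded set of size at most $c_3$, or the empty set if there is none. A disjoint union of crowded sets is crowded. By (H4) and maximality, every crowded set disjoint from $X_0$ has at least $s/\log^{c_3}n$ nodes.

Let $U$ consist of $X_0$ and the nodes of $H$-degree below $(1-\epsilon/8)d$. By (H3), $|U|\le2sn^{-\xi}$. Put $a_0=\beta+\epsilon/(8\log D)\le1-\epsilon/2$. By~\eqref{eq:sparse},
\[
\Lambda^{a_0}\le(1+o(1))D^{a_0}+(8d)^{a_0}\le\left(\frac{\exp(\epsilon/8)}{1+\epsilon}+o(1)\right)d.
\]

\emph{Case 1: some $u\in C$ has $\sum_{i\in U}(f_i^u)^{a_0}\le Z_u(a_0)/\Lambda^2$.}
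Take $a=a_0$ and $\sigma=1+\epsilon/4$. Then $\sum_i\deg_H(i)z_i\ge(1-\epsilon/8-o(1))dZ$. The degree hypothesis of Lemma~\ref{lem:pr}(b) holds because
\[
(1+\epsilon/4)\exp(\epsilon/8)\le1+\epsilon/2<(1-\epsilon/8)(1+\epsilon).
\]
Let $W_0$ consist of $U$ and the light nodes, so that $\chi=2/\Lambda^2$. The lemma gives a crowded set disjoint from $W_0$, which must have at least $s/\log^{c_3}n$ nodes. Its nodes are not light, so they satisfy
\[
f_i^u\ge(s\Lambda^3)^{-1/a_0}\ge\frac{n^{-\beta/a_0}}{\polylog n}\ge\frac{n^{-1+\epsilon/(8\log D)}}{\polylog n}\ge\phi.
\]
The last step uses $\log D=O(\log\log n)$.

\emph{Case 2: there is no such $u$.}
The matrix $(I+\Lap(A))^{-1}$ is symmetric, so
\[
\sum_{i\in U}Z_i(a_0)=\sum_{u\in C}\sum_{i\in U}(f_i^u)^{a_0}\ge s/\Lambda^3.
\]
Hence some $u\in U$ has $Z_u(a_0)\ge n^\xi/(2\Lambda^3)$. Take $a=\beta-\xi/2$. Then $Z_u(a)\ge Z_u(a_0)$, and $\Lambda^a=o(d)$ by~\eqref{eq:sparse}. The minimum degree bound lets us apply Lemma~\ref{lem:pr}(b) with $\sigma=c_3+2$ and with $W_0$ the light nodes.

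We obtain a set $X$ with $e_H(X)\ge(c_3+1)|X|$. It has more than $c_3$ nodes, so it has at least $s/\log^{c_3}n$ by (H4). Its nodes satisfy
\[
f_i^u\ge n^{-(\beta-\xi)/(\beta-\xi/2)-o(1)}\ge\phi.
\]
This proves~\eqref{eq:many} in both cases. Fix such a node $u$.

\textbf{(2) The set $T_u$ contains a large expander.}
Apply Lemma~\ref{lem:pr}(b) again, with $a=1/\log\Lambda$, $\sigma=c_1d/8$ and $W_0$ the light nodes. Now $\Lambda^a=e$, so $\sigma+\Lambda^a\sigma^{1-a}\le c_1d/2$, as required. By~\eqref{eq:many}, every node of $C$ that is not light satisfies
\[
f_i^u\ge\phi\,(\Lambda^2\log^{c_3}n)^{-\log\Lambda}=\phi\exp\big(-O((\log\log n)^2)\big)\ge1/m.
\]
So a subset of $T_u\cap C$ spans at least $c_1d/9$ edges of $H$ per node. Deleting nodes of small degree leaves a nonempty $X\subseteq T_u\cap C$ for which $H[X]$ has minimum degree at least $c_1d/9$.

By (H2), $c_1d/9\le p|X|+c_2\sqrt d$, so $|X|\ge\zeta s$. For a vector $x$ on $X$ orthogonal to $\one$, (H2) also gives
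\[
x^\top\Lap(H[X])x\ge(c_1d/9-c_2\sqrt d)\|x\|^2\ge\zeta p|X|\,\|x\|^2.
\]
Adding edges only increases a Laplacian in the semidefinite order. Hence $\one_X\one_X^\top/|X|$ is feasible for~\eqref{eq:sdp}, with objective value at least $0$. The computed matrix $Y$ therefore satisfies
\begin{equation}\label{eq:psd}
\zeta p\,\Lap(Y)\preceq\Lap(A[T_u]\circ Y)+I/n.
\end{equation}

\textbf{(3) Some row of $Y$ is concentrated on one cluster.}
Divide $T_u$ into its intersections with clusters and its unaffiliated singletons. Write $i\not\sim j$ if $i$ and $j$ lie in different parts. Evaluate~\eqref{eq:psd} on the indicator of each part and sum. By (G1) and~\eqref{eq:level},
\[
\zeta p\sum_i\sum_{j\not\sim i}y_{ij}\le1+2\sum_{ij\in G[T_u]}\min\{y_{ii},y_{jj}\}\le1+2\tau.
\]
Since $\operatorname{tr}Y=1$, some $i$ with $y_{ii}>0$ has $\sum_{j\not\sim i}y_{ij}=O(s/d)\,y_{ii}$.

Let $P$ be the part containing $i$, so that $|P|\le s$. Then $|S_i\setminus P|=O(s/d)$, and $|S_i|\le2s$. The ratios $y_{ij}/y_{ii}$ lie in $[0,1]$, and their sum over $j\in P$ is at least $(\zeta-o(1))s$. Those below $\zeta/4$ contribute at most $\zeta s/4$. So $k:=|S_i\cap P|\ge\zeta s/2$. In particular, $P$ lies in a cluster.

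\textbf{(4) Splitting keeps most of this set together.}
Follow the recursion of $\textsc{Split}$ on $A[S_i]$, always entering a side with at least half of the current nodes of $P$. Each cut has at most $\kappa$ edges per abandoned node. So at all times at most $\kappa|S_i|=O(s\sqrt{\log n})$ edges join the current set to the rest of $S_i$.

Suppose the number of nodes of $P$ in the current set falls below $2k/3$. The first time it does so, it is still at least $k/3$. Apply (H2) to the cluster containing $P$. The number of edges from the current set to the rest of $S_i$ is then at least
\[
2pk^2/9-c_2\sqrt d\,k=\Omega(sd).
\]
This is a contradiction, because $d\ge\log n$. The final piece therefore has at least $2k/3\ge s_0$ nodes.\hfill$\square$

\section{Proof of Theorem~\ref{thm:conv}}\label{sec:pfconv}

Choose $r=\lfloor n/(2K)\rfloor$ disjoint clusters of size $K$ uniformly at random. Use in-cluster probability exactly $p$, and let the adversary delete all noise edges. The expected number of isolated nodes inside clusters is $rK(1-p)^{K-1}\ge n^{\epsilon-o(1)}$. For two nodes, the probability that both are isolated is at most $(1-p)^{-1}=1+o(1)$ times the product of the separate probabilities. By Chebyshev's inequality, some cluster has an isolated node with probability $1-o(1)$.

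Given the graph, all choices of $r$ clusters of size $K$ that contain every edge are equally likely. Exchanging an isolated cluster node with any of the at least $n/2$ unaffiliated nodes gives another such choice. The average success probability of any algorithm is thus at most $2/n+o(1)$. The same bound holds for some fixed choice of clusters.\hfill$\square$

\section{Conclusion}

For clusters of polynomial size below $\sqrt n$ and polynomially small $q$, exact recovery in the semi-random GSBM is possible in polynomial time down to the larger of the log-density and connectivity thresholds. This holds with a monotone adversary, unequal cluster sizes and unaffiliated nodes all present. We leave open whether a practical algorithm achieves the same guarantee, whether the logarithmic saving in~\eqref{eq:main} can be increased, and what happens when $K=n^{o(1)}$.

\appendix[Technical Lemmas]

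We use the following published results.

\begin{lem}[Chernoff bounds; see {\cite[Section 2.1]{jlr}}]\label{lem:chernoff}
Let $X$ be binomial with mean $\mu$. For $x>0$, $\Pr[X\ge x]\le(e\mu/x)^x$, which is at most $2^{-x}$ if $x\ge6\mu$. For $0<\lambda<1$,
\[
\Pr[X\ge(1+\lambda)\mu]\le e^{-\lambda^2\mu/3},\qquad
\Pr[X\le\lambda\mu]\le e^{-(1-\lambda+\lambda\log\lambda)\mu}\le e^{-(1-\lambda)^2\mu/2}.
\]
\end{lem}

\begin{lem}[{\cite[Theorem 5.2]{lr}}]\label{lem:spectral}
For every $b>0$ there is a constant $c$ with the following property. If $H\sim G(s,p)$ and $sp\ge\log s$, then $\|H-p\one\one^\top\|\le c\sqrt{sp}$ with probability at least $1-s^{-b}$.
\end{lem}

\begin{lem}[Janson's inequality {\cite[Theorem 2.14]{jlr}}]\label{lem:janson}
Let $\mathbf F$ and $\mathbf F'$ be independent copies of a random edge set on $s$ nodes, of fixed positive size and with rational probabilities. Put
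\[
\Theta=\mathbb E\big[(p')^{-|\mathbf F\cap\mathbf F'|}\,\one\{\mathbf F\cap\mathbf F'\ne\emptyset\}\big].
\]
The probability that $G(s,p')$ contains no possible value of $\mathbf F$ is at most $\exp(-1/(2\Theta))$.
\end{lem}

This is the usual inequality, applied to a list in which each edge set is repeated in proportion to its probability.

\begin{lem}[\cite{arv}]\label{lem:arv}
There are an absolute constant $c_0$ and a randomized polynomial-time algorithm with the following property. Given a graph with between $2$ and $n$ nodes, it finds a cut $(X,X^c)$ for which $e(X,X^c)/\min\{|X|,|X^c|\}$ is at most $c_0\sqrt{\log n}$ times its minimum over all cuts. By repetition, the failure probability can be made at most $2^{-n}$.
\end{lem}

\end{document}
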